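# SMC WITH ADAPTIVE RESAMPLING: SHARP FINITE SAMPLE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can be gained in sequential Monte Carlo (SMC) by letting the particles decide when to resample? This paper studies the question at a fixed sample size $N\ge2$, for the normalizing constant of a Feynman–Kac model with bounded weights, multinomial resampling and an arbitrary nonanticipating rule. No mixing assumption is made. The main result is an inequality between any positive moment of the estimate, the number of redistributions, and the weight of a single path. Its constant is optimal over the class of all models, and thresholds on the effective sample size are extremal rules. In particular, the relative variance is never below $e^{H/N}-1$, where $H$ is the relative entropy of the target path distribution with respect to the proposal. With at most $r$ redistributions, the infimum of the relative second moment, over all rules and all models with entropy $H$, is determined up to a factor depending only on $N$. For fixed $N$ and fixed $H/(r+1)>0$, it is exponentially smaller in $r$ than the infimum for prescribed resampling times. An example shows that the variance bound fails for stratified resampling.

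## 1. INTRODUCTION

Let $\{X_k,\ k=0,\dots,n\}$ be a Markov chain on a measurable space $E$, specified by

- an initial distribution $\eta_0(dx)$,
- and transition kernels $P_k(x,dx')$,

and let $W_0(x)$ and $W_k(x,x')$ be bounded nonnegative measurable functions. These data, called a *model*, define the Feynman–Kac distribution

$$\langle\gamma_n,\phi\rangle=\mathbb E[\phi(X_n)\,\Lambda],\qquad \Lambda=W_0(X_0)\prod_{k=1}^nW_k(X_{k-1},X_k).$$

The normalizing constant $Z=\langle\gamma_n,1\rangle$ is assumed positive. Then $L=\Lambda/Z$ is the density of the target path distribution $\pi$ with respect to the law of the chain. The relative entropy and the Rényi divergences are

$$H=H_1=\mathbb E[L\log L],\qquad H_p=\frac{\log\mathbb E[L^p]}{p-1},$$

and $H_p$ is nonnegative and nondecreasing in $p>0$. Write $\|Y\|_p=(\mathbb E\,Y^p)^{1/p}$ for $Y\ge0$ and any $p>0$.

The average of $N$ independent copies of $\Lambda$ has relative variance at least $(e^H-1)/N$, and resampling is meant to remove this exponential cost. Arnaud and Le Gland [1] distinguish two ways of placing the redistributions. The times can be prescribed and optimized, or they can be triggered by a threshold on the effective sample size [2]. They give the asymptotic variance of the second algorithm; see also [3, 4]. Except at critical thresholds, its times become deterministic as $N\to\infty$. The limit therefore leaves two questions open:

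- how accurate can the estimate $Z^N$ be, for a given $N$, if the threshold is replaced by the best conceivable rule,
- and can a rule that watches the particles make better use of a limited number of redistributions than prescribed times can?

For multinomial resampling, Theorem 4.1 addresses both. It implies that in every model, and for every nonanticipating rule,

$$\|Z^N\|_2\ \ge\ \|\Lambda\|_{2N/(2N-1)},\qquad\text{hence}\qquad \operatorname{var}(Z^N/Z)\ \ge\ e^{H/N}-1. \tag{1}$$

It gives the optimal exponent for every other positive moment as well. If at most $r$ redistributions are allowed, then

$$\mathbb E[(Z^N/Z)^2]\ \ge\ \max_{1\le j\le N}\kappa_j^{\,r+1}e^{H/j},\qquad \frac1{\kappa_j}=\prod_{i=j+1}^N\Big[1+\frac{i-j}{j\,(i-1)^2}\Big]. \tag{2}$$

Theorem 5.1 shows that (2) is attained in suitable models, up to a factor depending only on $N$, by a threshold that is reset after each redistribution. The index $j$ plays the role of the effective sample size at which to resample. The optimal bound for prescribed times is different, and adaptive rules can violate it.

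The closest earlier results are the following.

- Syed, Bouchard-Côté, Chern and Doucet [5] assume that the incremental weights are independent across times and particles. They obtain the value $[1+(e^{H_2/(r+1)}-1)/N]^{r+1}$ for the relative second moment under a balanced schedule, and its limit $e^{H_2/N}$.
- Fan et al. [6] give the lower bound $(r+1)(e^{H/(r+1)}-1)$ on the asymptotic variance, for prescribed times.
- The value $e^{H/N}-1$ is the exact relative variance of the idealized last particle algorithm for an event of probability $e^{-H}$ [7], and $H/N$ is Skilling's variance estimate for nested sampling [8].

In other directions, Whiteley, Lee and Heine [9] prove finite sample upper bounds for threshold rules under strong mixing. Chatterjee and Diaconis [10] determine the sample size needed without resampling. Golowich et al. [11] construct hard instances for particle methods without look-ahead, whereas (1) and (2) apply to each individual model.

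The difficulty is that particles stopped at a common, weight dependent time are no longer independent. It is handled by Burkholder's method [12], which reduces a martingale inequality to the search for a separately convex function. The function needed here is built one particle at a time, using the priority sampling of Duffield, Lund and Thorup [13]. The key observation is that priority sampling preserves separate convexity.

## 2. SEPARATELY CONVEX FUNCTIONS

Fix $q>0$ with $q\ne1$, let $\sigma$ be the sign of $q-1$, and define

$$\beta_i=i\,[1-(1-1/i)^q],\qquad i=1,2,\dots$$

The map $z\mapsto\sigma[1-(1-z)^q]/z$ is strictly decreasing on $(0,1]$. Hence $\beta_i$ moves strictly monotonically from $\beta_1=1$ towards $q$, and

$$\sigma[1-(1-z)^q]\ \ge\ \sigma\beta_i\,z\qquad\text{for }0\le z\le1/i. \tag{3}$$

Also $\beta_i<i$ for $i\ge2$. For $\beta>0$ and $x\in[0,\infty)^k$, let

$$F_{k,\beta}(x)=\Big(\frac1k\sum_{i=1}^kx_i^{\beta/q}\Big)^q .$$

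Let $\mathcal C(k,\beta)$ be the set of functions $U:[0,\infty)^k\to[0,\infty)$ such that

- $U$ is continuous, symmetric and homogeneous of degree $\beta$, and is positive and $C^1$ on $(0,\infty)^k$,
- $\sigma U$ is convex in each variable separately,
- and $\sigma U\le\sigma F_{k,\beta}$.

Write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.1.** *Let $U\in\mathcal C(k,\beta)$.*

*(i) If $\beta'>0$ and $\sigma\beta'\ge\sigma\beta$, then $U^{\beta'/\beta}\in\mathcal C(k,\beta')$.*

*(ii) If $\sigma\beta\le\sigma\beta_{k+1}$ and $\beta<k+1$, then there is $U^+\in\mathcal C(k+1,\beta)$ with*

$$U^+(\mathbf 1)=\frac{k+1-\beta_{k+1}}{k+1-\beta}\;U(\mathbf 1).$$

*Proof.* (i) The map $u\mapsto u^{\beta'/\beta}$ is increasing. It is convex if $q>1$ and concave if $q<1$, so the second property is preserved. The third is preserved because the power mean $F_{k,\beta}^{1/\beta}$ is nondecreasing in $\beta$.

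(ii) Let $\omega_1,\omega_2,\dots$ be independent and uniform on $(0,1)$, and for any vector $x$ put $T_x=\min_ix_i/\omega_i$. If $x$ has positive coordinates, then $T_x$ has survival function and density

$$S_x(\ell)=\prod_i\min(1,x_i/\ell),\qquad \frac{S_x(\ell)\,d_x(\ell)}{\ell},\qquad\text{where }d_x(\ell)=\#\{i:x_i<\ell\}.$$

For $x\in[0,\infty)^{k+1}$, let $x'$ list the $k$ largest coordinates in increasing order. Define

$$U^+(x)=\Big(\frac k{k+1}\Big)^q\ \mathbb E[U(x'\vee T_x)],$$

where the maximum is taken in each coordinate.

This function is symmetric, homogeneous of degree $\beta$, and positive on the open orthant. Moreover

$$T_x\le T_{\mathbf 1}\max_ix_i,\qquad \mathbb E[T_{\mathbf 1}^\beta]=\frac{k+1}{k+1-\beta}<\infty .$$

So $U^+$ is continuous by dominated convergence, and it has the stated value at $\mathbf 1$. By continuity, it suffices to check the remaining properties on the open orthant.

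*Smoothness and separate convexity.* Write $x=(t,y)$ with $y\in(0,\infty)^k$ and $y_1\le\dots\le y_k$. Put

$$S=S_y,\qquad d=d_y,\qquad g(\ell)=U(y\vee\ell),\qquad f(t)=\mathbb E[U(x'\vee T_x)].$$

If $T_x=\ell<t$, the deleted coordinate is $y_1$. If $T_x=\ell>t$, then $x'\vee\ell=y\vee\ell$. Therefore

$$f(t)=\int_0^t\frac{S(\ell)d(\ell)}\ell\,U(t,y_2\vee\ell,\dots,y_k\vee\ell)\,\mathrm d\ell+t\int_t^\infty\frac{S(\ell)(d(\ell)+1)}{\ell^2}\,g(\ell)\,\mathrm d\ell .$$

Away from the points $y_i$, one has $(S/\ell)'=-S(d+1)/\ell^2$. By symmetry of $U$, one also has $g'(\ell)=d(\ell)\,\partial_1U(y\vee\ell)$. Since $Sg/\ell=O(\ell^{\beta-k-1})$ vanishes at infinity, integration by parts shows that the second integral equals

$$\frac{S(t)g(t)}t+\int_t^\infty\frac{S(\ell)d(\ell)}\ell\,\partial_1U(y\vee\ell)\,\mathrm d\ell .$$

Differentiate $f$ at a point $t\notin\{y_1,\dots,y_k\}$, and substitute this expression. The terms outside the integrals add up to

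$$\frac{S(t)g(t)}t\,\big[d(t)+1-(d(t)+1)\big]=0,$$

which leaves

$$f'(t)=\mathbb E\big[\partial_1U(t\vee T_y,\ y_2\vee T_y,\dots,y_k\vee T_y)\big]. \tag{4}$$

When $(t,y)$ ranges over a compact subset of the open orthant, the ratios between the arguments in (4) stay bounded. By homogeneity, the integrand is then dominated by a multiple of $1+(\max_{i\le k}\omega_i)^{1-\beta}$, which is integrable because $\beta-1<k$. So the right-hand side of (4) is jointly continuous. It follows that (4) holds for all $t>0$, and by symmetry that $U^+$ is $C^1$.

Since $\sigma\partial_1U$ is nondecreasing in its first argument, (4) shows that $\sigma f'$ is nondecreasing.

*Comparison with $F_{k+1,\beta}$.* Let

$$Y(\ell)=\sum_{i=1}^{k+1}(x_i\vee\ell)^{\beta/q},\qquad z(\ell)=\frac{\ell^{\beta/q}}{Y(\ell)}\le\frac1{k+1}.$$

From $\sigma U\le\sigma F_{k,\beta}$ it follows that

$$\sigma\,(k+1)^q\,U^+(x)\le\sigma\int_0^\infty\frac{S_xd_x}{\ell}\;Y^q\,(1-z)^q\,\mathrm d\ell .$$

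The function $S_xY^q$ equals $(k+1)^qF_{k+1,\beta}(x)$ near $\ell=0$ and vanishes at infinity. Integrating its derivative gives

$$(k+1)^q\,F_{k+1,\beta}(x)=\int_0^\infty\frac{S_xd_x}{\ell}\;Y^q\,(1-\beta z)\,\mathrm d\ell .$$

Finally $\sigma(1-z)^q\le\sigma(1-\beta z)$, by (3) and $\sigma\beta\le\sigma\beta_{k+1}$. ∎

Fix $N\ge2$. For $1\le j\le N$ and $0<\beta<j+1$, define

$$\kappa(j,\beta)=\prod_{i=j+1}^N\frac{i-\beta_i}{i-\beta}=\Big(\frac jN\Big)^q\prod_{i=j+1}^N\frac i{i-\beta}. \tag{5}$$

**Proposition 2.2.** *If $1\le j\le N-1$ and $\beta$ lies in the closed interval between $\beta_j$ and $\beta_{j+1}$, there is $B\in\mathcal C(N,\beta)$ with $B(\mathbf 1)=\kappa(j,\beta)$.*

*Proof.* The identity function belongs to $\mathcal C(1,\beta_1)$. Applying (i) and then (ii) leads from $\mathcal C(k,\beta_k)$ to $\mathcal C(k,\beta_{k+1})$ and then to $\mathcal C(k+1,\beta_{k+1})$, and keeps the value at $\mathbf 1$ equal to $1$. Repeat this until $\mathcal C(j,\beta_j)$ is reached. Use (i) to pass to $\mathcal C(j,\beta)$, and then apply (ii) $N-j$ times. ∎

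## 3. PARTICLE APPROXIMATION

As in [1], a particle is a pair $(\xi_k^i,v_k^i)$ consisting of a position and a weight. Initially the $\xi_0^i$ are independent with law $\eta_0$, the weights are $v_0^i=W_0(\xi_0^i)$, and $\Gamma_0=1$.

A *rule* takes a decision $\varepsilon_k\in\{0,1\}$ at each time $k=0,\dots,n-1$. The decision is any measurable function of the history of the particles up to time $k$ and of independent auxiliary randomness. It may use full knowledge of the model, including the future weight functions. Let $\mathcal F_k$ be generated by the history and the decisions up to time $k$.

Given $\mathcal F_{k-1}$, the new particles are drawn independently as follows.

- If $\varepsilon_{k-1}=0$, then $\xi_k^i\sim P_k(\xi_{k-1}^i,\cdot)$ and $v_k^i=v_{k-1}^iW_k(\xi_{k-1}^i,\xi_k^i)$. Set $\Gamma_k=\Gamma_{k-1}$.
- If $\varepsilon_{k-1}=1$, particle $i$ selects an ancestor $l$ with probability $w_{k-1}^l\propto v_{k-1}^l$ (uniformly if all weights vanish). Then $\xi_k^i\sim P_k(\xi_{k-1}^l,\cdot)$ and $v_k^i=W_k(\xi_{k-1}^l,\xi_k^i)$. Set $\Gamma_k=\Gamma_{k-1}\,\frac1N\sum_lv_{k-1}^l$.

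Define

$$\gamma_k^N=\frac{\Gamma_k}N\sum_{i=1}^Nv_k^i\,\delta_{\xi_k^i},\qquad Z^N=\langle\gamma_n^N,1\rangle,\qquad \nu_k=\varepsilon_0+\dots+\varepsilon_{k-1}.$$

Thus $\nu=\nu_n$ is the total number of redistributions.

**Example 3.1.** The rule with *threshold* $c\ge1$ resamples when $N/N_{\rm eff}\ge c$, where $N_{\rm eff}=1/\sum_i(w_k^i)^2$. The entropy criterion, the other criteria allowed in [1], and prescribed times are also rules.

**Example 3.2.** In a *killing model*, the $X_k$ are independent Bernoulli variables with mean $\alpha\in(0,1)$, and the weight at time $k$ is $X_k$. Then $\Lambda$ is a Bernoulli variable with mean $\alpha^{n+1}=e^{-H}$. Unless all weights vanish, $N_{\rm eff}$ is the number of *survivors*, that is, of particles with weight one. Each redistribution multiplies $\Gamma_k$ by the fraction of survivors and starts a fresh copy of the system.

## 4. MOMENT INEQUALITY

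**Theorem 4.1.** *Let $N\ge2$, $q>0$ with $q\ne1$, and $1\le j\le N-1$. Let $\beta$ lie in the closed interval between $\beta_j$ and $\beta_{j+1}$, and put $p=q/\beta$ and $\kappa=\kappa(j,\beta)$.*

*(a) For every model and every rule,*

$$\mathbb E\big[\kappa^{-(\nu+1)}(Z^N)^q\big]\ \ge\ \|\Lambda\|_p^q\qquad\text{if }q>1,$$

*and the reverse inequality holds if $q<1$.*

*(b) The constant $\kappa$ is optimal, already for the rule with threshold $N/j$. For this rule, consider the ratio $\mathbb E[\lambda^{-\nu}(Z^N)^q]/\|\Lambda\|_p^q$ over all killing models. Its infimum is zero if $q>1$ and $\lambda>\kappa$. Its supremum is infinite if $q<1$ and $0<\lambda<\kappa$.*

*Proof of (a).* Take $B$ from Proposition 2.2 and write $F=F_{N,\beta}$. Note that $p-1$ has sign $\sigma$. Define

$$\psi_k(x)=\mathbb E\Big[\prod_{l=k+1}^nW_l(X_{l-1},X_l)^p\ \Big|\ X_k=x\Big],\qquad x_k^i=(\Gamma_kv_k^i)^p\,\psi_k(\xi_k^i).$$

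The vectors $x_k=(x_k^1,\dots,x_k^N)$ are bounded, and $F(x_n)=(Z^N)^q$. Given $\mathcal F_{k-1}$, the coordinates of $x_k$ are independent. Jensen's inequality, applied to one coordinate at a time, gives

$$\sigma\,\mathbb E[B(x_k)\mid\mathcal F_{k-1}]\ \ge\ \sigma B\big(\mathbb E[x_k\mid\mathcal F_{k-1}]\big). \tag{6}$$

If $\varepsilon_{k-1}=0$, the conditional mean of $x_k$ is $x_{k-1}$. If $\varepsilon_{k-1}=1$, it is $m\mathbf 1$, where

$$m=\Gamma_k^p\sum_lw_{k-1}^l\,\psi_{k-1}(\xi_{k-1}^l).$$

In the second case $\Gamma_kw_{k-1}^l=\Gamma_{k-1}v_{k-1}^l/N$. Jensen's inequality for the power $1/p$ then yields

$$\sigma\,m^{1/p}\ge\frac\sigma N\sum_l(x_{k-1}^l)^{1/p},\qquad\text{that is,}\qquad \sigma\,m^\beta\ge\sigma F(x_{k-1}). \tag{7}$$

So after a redistribution, the right-hand side of (6) satisfies

$$\sigma B(m\mathbf 1)=\sigma\kappa\,m^\beta\ \ge\ \sigma\kappa F(x_{k-1})\ \ge\ \sigma\kappa B(x_{k-1}).$$

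The two cases together show that $\sigma\kappa^{-\nu_k}B(x_k)$ is a submartingale. The coordinates of $x_0$ are independent with mean $\mathbb E[\Lambda^p]$. Hence

$$\sigma\,\mathbb E[\kappa^{-\nu}F(x_n)]\ge\sigma\,\mathbb E[\kappa^{-\nu}B(x_n)]\ge\sigma\,\mathbb E[B(x_0)]\ge\sigma\kappa\,\mathbb E[\Lambda^p]^\beta , \tag{8}$$

which is the claim. ∎

The same conditional means, computed with $p=1$, give the known identity $\mathbb E[Z^N]=Z$.

*Proof of (b).* Let $A_t$ be the number of survivors after $t$ weighting steps without resampling, and let $\tau$ be the first $t$ with $A_t\le j$. Let $\varphi_i$ be the expectation of $(A_\tau/N)^q\alpha^{-\beta\tau}$ when $A_0=i$.

For $i\le j$, one has $\varphi_i=(i/N)^q$. For $i>j$, one has $i>\beta$, and summing over the time of the first death gives

$$\varphi_i=\frac{\alpha^{-\beta}}{1-\alpha^{i-\beta}}\sum_{l<i}\binom il\alpha^l(1-\alpha)^{i-l}\varphi_l .$$

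As $\alpha\uparrow1$, the coefficient of $\varphi_{i-1}$ tends to $i/(i-\beta)$ and the other coefficients tend to zero. Thus $\varphi_N\to\kappa$ by (5).

Let $a_t$ be the ratio in the statement for $n+1=t$, in which case $\|\Lambda\|_p^q=\alpha^{\beta t}$. Conditioning on the first redistribution gives

$$a_t=b_t+\lambda^{-1}\sum_{s=1}^{t-1}f_s\,a_{t-s},$$

where, with $A_0=N$,

$$f_s=\alpha^{-\beta s}\,\mathbb E[(A_s/N)^q;\ \tau=s],\qquad b_t=\alpha^{-\beta t}\,\mathbb E[(A_t/N)^q;\ \tau\ge t].$$

Here $\sum_sf_s=\varphi_N$. Also $0<\sum_tb_t<\infty$, because $\mathbb P(\tau\ge t)=O(\alpha^{(j+1)t})$ and $\beta<j+1$.

If $\lambda>\kappa$, choose $\alpha$ with $\varphi_N<\lambda$. Summing the recursion shows that $\sum_ta_t<\infty$, so $a_t\to0$.

If $\lambda<\kappa$, choose $\alpha$ and then $z\in(0,1)$ with $\sum_sf_sz^s>\lambda$. If $(a_t)$ were bounded, the recursion would make the finite sum $\sum_ta_tz^t$ strictly larger than itself. ∎

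At $\beta=\beta_N$ the constant equals one, and the number of redistributions disappears from the inequality.

**Corollary 4.2.** *Let $N\ge2$ and*

$$p=\frac q{N[1-(1-1/N)^q]}.$$

*For every model and every rule, $\|Z^N\|_q\ge\|\Lambda\|_p$ if $q>1$, and $\|Z^N\|_q\le\|\Lambda\|_p$ if $0<q<1$. The exponent $p$ is optimal. Moreover*

$$\operatorname{var}\frac{Z^N}Z\ge e^{H/N}-1,\qquad \mathbb E\log\frac{Z^N}Z\le-\frac{H_{1-1/N}}{2N},\qquad \Big\|\frac{Z^N}Z\Big\|_{1/2}\le\mathbb E_\pi[L^{-1/(4N)}],$$

*and the variance bound is the best possible for each $N$ and $H$.*

*Proof.* The norm inequalities are Theorem 4.1 with $j=N-1$ and $\beta=\beta_N$.

For optimality, resample at every step of the killing model with $\alpha=e^{-H/(n+1)}$. As $n\to\infty$,

$$\mathbb E[(Z^N)^q]=\big[1-\beta_N(1-\alpha)+O((1-\alpha)^2)\big]^{n+1}\longrightarrow e^{-\beta_NH}=\|\Lambda\|_p^q .$$

Here $\|\Lambda\|_p=e^{-H/p}$ is strictly increasing in $p$, so $p$ cannot be improved. The case $q=2$ also shows that the variance bound is sharp.

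For the three displayed bounds, use $\log\|L\|_p=(1-1/p)H_p$.

- If $q=2$, then $1-1/p=1/(2N)$ and $H_p\ge H$.
- By Jensen's inequality, $\mathbb E\log Z^N\le\log\|Z^N\|_q$. As $q\downarrow0$, the number $1/p$ tends to $N\log\frac N{N-1}$, which lies between $1+\frac1{2N}$ and $\frac N{N-1}$.
- If $q=1/2$, then $p=\frac12(1+\sqrt{1-1/N})\le p'=1-\frac1{4N}$. Since $\mathbb E[L^{p'}]\le1$, it follows that $\|L\|_p\le\|L\|_{p'}\le\mathbb E[L^{p'}]=\mathbb E_\pi[L^{-1/(4N)}]$. ∎

The last bound shows that the obstruction concerns typical runs too. Suppose that $(\log L)/N\to\infty$ in $\pi$-probability along a sequence of models and sample sizes. The variables $L^{-1/(4N)}$ have second moment at most one under $\pi$, so their means tend to zero. Hence $Z^N/Z\to0$ in probability, whatever rules are used. Importance sampling needs a sample size comparable, on the logarithmic scale, with the typical value of $L$ under $\pi$ [10]. Multinomial resampling can at best replace $L$ by $\log L$ in this requirement.

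## 5. LIMITED NUMBER OF REDISTRIBUTIONS

In this section $q=2$. Then $\beta_j=2-1/j$, and $\kappa_j=\kappa(j,\beta_j)$ is the constant in (2). Note that $\kappa_N=1$ and $\kappa_j<1$ for $j<N$.

Let $m_{\rm ad}(r,H)$ be the infimum of $\mathbb E[(Z^N/Z)^2]$ over all models with relative entropy $H$ and all rules with $\nu\le r$. Let $m_{\rm pr}(r,H)$ be the same infimum restricted to prescribed times.

**Theorem 5.1.** *For each $N\ge2$ there is a constant $C_N$ such that, for all integers $r\ge0$ and all $H>0$,*

$$\max_{1\le j\le N}\kappa_j^{\,r+1}e^{H/j}\ \le\ m_{\rm ad}(r,H)\ \le\ C_N\max_{1\le j\le N}\kappa_j^{\,r+1}e^{H/j}, \tag{9}$$

*whereas*

$$m_{\rm pr}(r,H)=\Big[1+\frac{e^{H/(r+1)}-1}N\Big]^{r+1}. \tag{10}$$

*If $N$ and $h=H/(r+1)>0$ are fixed, then $m_{\rm ad}/m_{\rm pr}\to0$ exponentially fast as $r\to\infty$.*

*Proof. Lower bound in (9).* Apply Theorem 4.1 with $\beta=\beta_j$, or Corollary 4.2 if $j=N$. Then use $\kappa_j\le1$ and $\|L\|_p^2=e^{H_p/j}\ge e^{H/j}$.

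*Upper bound in (9).* Consider first the killing model in continuous time. At the start and after each redistribution, the particles receive independent exponential lifetimes with mean one. The time $\tau_j$ until $j$ survivors remain is a sum of independent exponential variables with rates $j+1,\dots,N$. By (5),

$$(j/N)^2\,\mathbb E[e^{\beta\tau_j}]=\kappa(j,\beta)\qquad\text{for }0<\beta<2. \tag{11}$$

The construction rests on the identities

$$\kappa(j,\beta_j)=\kappa_j,\qquad \kappa(j,\beta_{j+1})=\kappa_{j+1},$$

which say that one threshold is extremal for two consecutive terms of (9).

For real $s$, put

$$g_i(r,s)=\kappa_i^{\,r}e^{-\beta_is},\qquad G=\sum_{i=1}^Ng_i .$$

Then

$$\frac{g_{i+1}(r,s)}{g_i(r,s)}=e^{(\beta_{i+1}-\beta_i)(rt_i-s)},\qquad\text{where }t_i=\frac{\log\kappa_{i+1}-\log\kappa_i}{\beta_{i+1}-\beta_i}.$$

The mean value theorem, applied to $\log\kappa(i,\cdot)$, gives $t_i=\sum_{l=i+1}^N1/(l-\zeta_i)$ for some $\zeta_i\in(1,2)$. Since $l+1-\zeta_{i+1}>l-\zeta_i$, it follows that $t_1>\dots>t_{N-1}$.

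The rule is as follows. At the start and after each redistribution, suppose that $r\ge1$ redistributions and a time $s>0$ remain. Choose the smallest $j\in\{1,\dots,N-1\}$ that minimizes $|t_j-s/r|$, and resample when $j$ survivors are left.

With this choice, the numbers $t_i-s/r$ for $i<j$, and $s/r-t_i$ for $i>j$, are at least half the smallest gap between the $t_i$. So there is $\delta>0$, depending only on $N$, such that

$$g_i(r,s)\le e^{-\delta r}\,G(r,s)\qquad\text{for }i\notin\{j,j+1\}. \tag{12}$$

For $s>0$, let $u(r,s)$ be the second moment of the resulting estimate of $e^{-s}$. For $s\le0$, set $u(r,s)=N^2$. Since the estimate is at most one,

$$u(r,s)\le(j/N)^2\,\mathbb E[u(r-1,s-\tau_j)]\qquad\text{for }r\ge1,\ s>0 .$$

For $s\le0$, one has $u\le N^2G$ because $g_N\ge1$. For $s>0$, one has $u(0,s)\le e^{-s}\le G(0,s)$.

Suppose that $u(r-1,\cdot)\le c_{r-1}G(r-1,\cdot)$ with $c_{r-1}\ge N^2$. By (11) and (12), for $s>0$,

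$$u(r,s)\le c_{r-1}\sum_{i=1}^N\frac{\kappa(j,\beta_i)}{\kappa_i}\,g_i(r,s)\le c_{r-1}\,(1+Ke^{-\delta r})\,G(r,s),$$

where $K$ depends only on $N$. By induction, $u\le c_\infty G$ with

$$c_\infty=N^2\prod_{r\ge1}(1+Ke^{-\delta r})<\infty .$$

Therefore

$$e^{2H}u(r,H)\le c_\infty\sum_{j=1}^N\kappa_j^{\,r}e^{H/j}\le C_N\max_j\kappa_j^{\,r+1}e^{H/j}.$$

To return to discrete time, round the lifetimes up to multiples of $H/(n+1)$. This gives the killing model with entropy $H$. Choose $j$ as above and use the threshold $N/j$. After the first redistribution the remaining times in the continuous system have continuous laws, so almost surely they avoid zero and the finitely many points where the choice of $j$ changes. As $n\to\infty$ with $r$ and $H$ fixed, the discrete estimate therefore converges almost surely to the continuous one. Bounded convergence completes the proof of (9).

*Proof of (10).* The killing model with $n=r$, resampled at every step, attains this value. For the lower bound, put

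$$y=e^{H/(r+1)},\qquad \theta=\frac y{N-1+y},\qquad \kappa_\circ=\Big(1+\frac{y-1}N\Big)y^{-\theta},$$

and let $\beta=2-\theta$ and $p=2/\beta$. The weighted arithmetic–geometric mean inequality gives $1+(z-1)/N\ge\kappa_\circ z^\theta$ for all $z>0$. In particular $\kappa_\circ\le1$. By Hölder's inequality, the mean $\bar Y$ of $N$ independent copies of a bounded variable $Y\ge0$ then satisfies

$$\mathbb E[\bar Y^2]\ \ge\ \kappa_\circ\|Y\|_1^{2(1-\theta)}\|Y\|_2^{2\theta}\ \ge\ \kappa_\circ\|Y\|_p^2 .$$

Use the notation of the proof of Theorem 4.1(a). Let $s$ be a prescribed time, and let $t$ be the next one, or $n$ if there is none. Given $\mathcal F_s$, the variables $(x_t^i)^{1/p}$ are independent and identically distributed. The last display and (7) give $\mathbb E[F(x_t)\mid\mathcal F_s]\ge\kappa_\circ F(x_s)$. At the end $t$ of the first block, similarly, $\mathbb E[F(x_t)]\ge\kappa_\circ\|\Lambda\|_p^2$. Hence

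$$\mathbb E[(Z^N/Z)^2]\ge\kappa_\circ^{\,r+1}e^{\theta H},$$

which is the value in (10).

*Comparison.* It suffices to show that $\kappa_je^{h/j}<1+(e^h-1)/N$ for each $j$. For $j=N$, this is strict convexity of the exponential. For $j<N$, apply (8) with $\beta=\beta_j$ to the killing model with $n=0$ and $\alpha=e^{-h}$. The first inequality in (8) is strict, because $x_0=\mathbf 1$ with positive probability and $B(\mathbf 1)=\kappa_j<1=F(\mathbf 1)$. ∎

**Example 5.2.** Take $N=2$ and the killing model with $n=2$ and $\alpha=1/2$. Resample at time $0$ if exactly one particle survives, and at time $1$ otherwise. The cases of two survivors and one survivor at time $0$ give

$$\mathbb E[(Z^N/Z)^2]=\Big(\frac32\Big)^2+\frac12\cdot\frac52=\frac72\ <\ \frac94+\sqrt2=m_{\rm pr}(1,\log8).$$

Here the incremental weights are independent and $H_2=H$. So the bound $R_{\rm eff}\le\mathbb E[R]$ of [5, Theorem 1] cannot hold for every schedule that depends on the weights.

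The advantage of adaptive rules over (10) is not visible in the large sample limit. Take $c=e^{H/(r+1)}$ and $j=\lceil N/c\rceil$. A Riemann sum in (2) gives $-N\log\kappa_j\to c\log c-c+1$. Hence, for a fixed model and any sequence of rules with $\nu\le r$,

$$\liminf_{N\to\infty}N\operatorname{var}(Z^N/Z)\ \ge\ (r+1)\,(e^{H/(r+1)}-1).$$

This extends the bound of [6] to all rules, including those whose times remain random in the limit.

## 6. SCOPE OF THE BOUNDS

The extremal models above have weights in $\{0,1\}$. For a general law of $L$, inequality (1) reads

$$N\log\mathbb E[(Z^N/Z)^2]\ge H_{1+1/(2N-1)} .$$

A construction modelled on nested sampling [8] gives an upper bound of the same form.

**Proposition 6.1.** *Let $N\ge2$ and $\epsilon>0$. For every probability law on $[0,\infty)$ with bounded support and mean one, there is a model in which $L$ has this law and resampling at every step gives*

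$$N\log\mathbb E[(Z^N/Z)^2]\le H_{1+1/N}+\log(N+1)+\epsilon .$$

*Proof.* Write $L=\ell(\omega)$ with $\ell$ nonincreasing and $\omega$ uniform on $(0,1)$. Fix $\rho>1$. Let $X_k=\omega\vee\rho^{-k}$ for $k<n$, and $X_n=\omega$. This is a Markov chain, since each state determines the earlier ones. Put $M_k=\mathbb E[L\mid X_k]$, $W_0=1$ and $W_k=M_k/M_{k-1}$, with $0/0=1$. Then $\Lambda=L$.

Until $\omega$ is revealed, $M_k$ is the average of $\ell$ over $(0,\rho^{-k})$, so $1\le W_k\le\rho$. At the step where $\omega$ is revealed, $W_k\le\rho$; for $k=n$ this requires $n$ to be large enough. Afterwards $W_k=1$. Thus $\prod_k(W_k\vee1)=\max_kM_k$.

Each $W_k$ has conditional mean one. Separating the diagonal and off-diagonal pairs of particles gives, by induction on $k$, the following special case of the second moment formula of [14]:

$$\mathbb E\big[\langle\gamma_k^N,1\rangle\langle\gamma_k^N,\phi\rangle\big]=\mathbb E\Big[\phi(X_k)\prod_{l\le k}W_l\Big(1+\frac{W_l-1}N\Big)\Big].$$

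Let $\theta=\rho/N$. For $0\le w\le\rho$, one has $1+(w-1)/N\le(w\vee1)^\theta$. The inequalities of Hölder and Doob now give

$$\mathbb E[(Z^N)^2]\le\mathbb E\big[L\max_kM_k^\theta\big]\le(1+1/\theta)^\theta\,\mathbb E[L^{1+\theta}].$$

Taking $\rho$ close to one proves the claim. ∎

Multinomial resampling is an essential assumption. The next example places the particles where the variance is produced, as is done in weighted ensemble sampling [15].

**Example 6.2.** Give each path a label $J$, uniform on $\{1,\dots,n\}$ and drawn at time $0$. Its weight is $n$ at time $J-1$. At time $J$ its weight is $\chi/(\alpha n)$, where $\chi$ is a fresh Bernoulli variable with mean $\alpha\in(0,1)$. All other weights equal one. Then $Z=1$ and $H=\log(1/\alpha)$ for every $n$.

Sort the particles by label and use stratified resampling at every step. Let $h_k=1/n$ on $\{J=k+1\}$ and $h_k=1$ elsewhere. The martingale $\langle\gamma_k^N,h_k\rangle$ starts at $1$ and ends at $Z^N$. If $A$ offspring with label $k+1$ are selected at time $k$, its next value is

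$$\frac{\langle\gamma_k^N,1\rangle}N\Big[N-A+\frac{\chi_1+\dots+\chi_A}{\alpha n}\Big].$$

By stratification, $A$ is within $2$ of its conditional mean. Summing the conditional variances gives

$$N\operatorname{var}(Z^N)=\frac{1-\alpha}{\alpha n^2}\sum_{k=0}^{n-1}\mathbb E\big[\langle\gamma_k^N,1\rangle\langle\gamma_k^N,1_{\{J=k+1\}}\rangle\big]+O(1/N).$$

The two factors are bounded. They converge in probability to $2-1/n$ and $1$, because stratified resampling has conditional variance no larger than multinomial resampling [16]. So

$$N\operatorname{var}(Z^N)\longrightarrow\frac{(2-1/n)(1-\alpha)}{\alpha n},$$

which is an arbitrarily small fraction of $H$ when $n$ is large.

Thus a change of resampling scheme can break the bound (1). A change of resampling times cannot. Neither can a new factorization of $\Lambda$ into bounded weights, such as the introduction of look-ahead functions, because (1) involves only the law of $\Lambda$.

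The bound is explicit for scalar linear filtering, the setting suggested in [1]. Let the state be a Gaussian random walk observed in additive Gaussian noise, and let $\varrho$ be the ratio of the standard deviations of the state noise and the observation noise. Start from the steady state prediction variance and use the bootstrap filter. The innovation variance is $[(\varrho+\sqrt{\varrho^2+4})/2]^2$ times the observation variance. The mean of $H$ over the observations is the mutual information between states and observations, which equals $(n+1)\operatorname{arsinh}(\varrho/2)$. By (1) and Jensen's inequality, the relative variance of the likelihood estimate, averaged over the observations, is at least

$$\exp\Big\{\frac{n+1}N\operatorname{arsinh}\frac\varrho2\Big\}-1 .$$

This holds for every $N\ge2$ and every threshold, even one chosen after all the observations have been seen.
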